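# GMERR – the Effect of Variable Restart Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note asks how fast the error minimizing Krylov method GMERR can be made by choosing its restart points alone. We show that coin tosses choose them well. Up to logarithmic factors, the resulting method attains two bounds. For normal matrices, it attains the worst–case rate of *unrestarted* GMRES on a δ–neighborhood of the spectrum, with δ entering only through the logarithms. The same holds for spectral sets of non–normal matrices. For every matrix whose numerical range does not contain 0 in its interior, it attains the bound of CGNE, which is linear in the condition number κ. A deterministic rule does as well. In contrast, there are normal matrices covered by both results on which every fixed restart length needs order κ² steps for some right–hand side. All results assume exact arithmetic.

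**AMS Subject Classification:** 65F10, 30E10, 47A25

**Keywords:** linear systems, Krylov subspace methods, error minimizing methods, restarts, spectral sets

## 1 Introduction

The generalized minimal error method (GMERR) of Weiss [15] minimizes the Euclidean error over a Krylov subspace of the adjoint matrix. Stable implementations were studied by Rozložník and Weiss [14]. Ehrig and Deuflhard [7] proved that the method without restarts solves every system only if the matrix is normal. For normal matrices they expected it to behave much like GMRES. They also observed that restarts can accelerate GMERR, since each restart opens a new Krylov subspace, but did not quantify this effect. The only general guarantee known to us comes from the first step of each cycle and requires order κ² steps.

We ask whether restarts alone can make GMERR competitive. We give a random and a deterministic restart rule, neither of which needs spectral information. Up to one further logarithm, their cost per digit of accuracy is

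* $O(N\log^6(8N/\delta))$ steps, if $A$ is normal, $\|A\|\le1$, and $\exp(-1/N)$ with $N\ge1$ is the convergence factor of a GMRES polynomial on the δ–neighborhood of the spectrum (Theorem 6, which also covers spectral sets);
* $O(\kappa\log^3(2\kappa))$ steps, if 0 is not an interior point of the numerical range of $A$, whether or not $A$ is normal (Theorem 8).

The first bound holds for spectra of any shape. Section 5 shows that neither bound holds for a fixed restart length, for the method without restarts, or for the restart monitor of [7]. In particular, the estimate for normal matrices stated in [7, Section 3] fails for non–real spectra, but suitable restarts recover the expectation drawn from it.

Varying the restart length is a known device for GMRES, see Baker, Jessup and Kolev [2]. There it can at best approach the full method, whereas for GMERR it can beat the full method by an arbitrarily large factor. The idea of spending equal work on all dyadic lengths comes from the restart strategies of Luby, Sinclair and Zuckerman [12].

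## 2 Derivation of the restart rule

Let $A\in\mathbb C^{n\times n}$ be nonsingular with $\kappa=\|A\|\,\|A^{-1}\|$, and let $P_k$ denote the polynomials of degree at most $k$. The letters $c,C$ denote positive absolute constants whose values may change.

Let $x_0$ be an approximate solution of $Ax=b$ with error $e=A^{-1}b-x_0\neq0$ and residual $r=Ae$. A GMERR *cycle* of $k$ steps subtracts from $e$ its orthogonal projection onto

$$\mathcal K_k=\{A^*q(A)^*r:\ q\in P_{k-1}\}.$$

It costs $k$ products with $A^*$ and one with $A$. The squared error decreases by the *gain*

$$\Delta_k(e)=\sum_{i=1}^k\|x_i-x_{i-1}\|^2=\max_{q\in P_{k-1}}\frac{|\langle q(A)r,r\rangle|^2}{\|A^*q(A)^*r\|^2},\tag{1}$$

where $0/0$ is read as 0. The gain is nondecreasing in $k$ and is cheap to compute during the iteration [7, Section 5]. For real data all iterates are real.

Let $T=T(A)$ be the smallest number such that every $e\ne0$ admits a length $k\ge1$ with

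$$\Delta_k(e)\ \ge\ \frac kT\,\|e\|^2 .\tag{2}$$

Such a $k$ is at most $T$. Taking $k=1$ shows $1\le T\le\kappa^2$. Multiplying $A$ by a nonzero complex number does not change $T$.

The length in (2) depends on the unknown error, but it suffices to guess it.

**Coin rule.** *After steps $1,2,4,8,\dots$ of each cycle, toss a fair coin and restart on heads.*

**Theorem 1.** *Let $0<\varepsilon,\alpha<1$ and $m=\lceil 2T\log(1/(\alpha\varepsilon^2))\rceil$. For every initial error, with probability at least $1-3\alpha$, GMERR with the coin rule reduces the error norm by the factor $\varepsilon$ within*

$$\frac m\alpha+\frac m2\log_2\frac{2m}\alpha\quad\text{steps.}$$

*Proof.* The cycle lengths $\ell$ are independent with $\Pr(\ell=2^i)=2^{-i-1}$. Hence $\Pr(\ell\ge k)\ge1/(2k)$ for every $k\ge1$. By (2), each cycle multiplies the expected squared error by at most $1-1/(2T)$. By Markov's inequality, $m$ cycles fail to reach the tolerance with probability at most $\alpha$.

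Put $B=m/\alpha$. The probability that one of the $m$ lengths exceeds $B$ is at most $m/B=\alpha$. The variable $\ell\,1_{\ell\le B}$ has mean at most $\frac12\log_2(2B)$ and variance at most $B$. By Chebyshev's inequality, a sum of $m$ independent copies exceeds its mean by $B$ with probability at most $\alpha$. □

It remains to bound $T$.

## 3 Convergence analysis of restarted GMERR

We start from the usual assumptions for GMRES. After scaling, let $\Sigma\subset\{|z|\le1\}$ be a compact *spectral set*, meaning that

$$\|f(A)\|\le\max_\Sigma|f|\quad\text{for all polynomials }f.\tag{3}$$

For normal $A$ the spectrum is such a set. For arbitrary $A$, von Neumann's inequality gives (3) for each disc $|z-z_0|\le\|A-z_0I\|$.

Let $\Sigma_\delta$ be the closed δ–neighborhood of $\Sigma$, where $\delta>0$. We assume that for some $N\ge1$, $d\ge1$ and $p\in P_d$,

$$p(0)=1,\qquad |p|\le\exp(-d/N)\ \text{ on }\Sigma_\delta .\tag{4}$$

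Then full GMRES satisfies $\|r_k\|\le\exp(-k/N)\|r_0\|$ whenever $d$ divides $k$. Note that (4) forces $\delta<|z|\le1$ on $\Sigma$.

The first lemma reduces the problem to a scalar one.

**Lemma 2.** *Assume (3) and (4). For every $e$ there is a finite positive measure $\mu$ on $\Sigma$ with $\mu(\Sigma)\ge\|e\|^2$ such that, for all $k$ and all $q\in P_{k-1}$,*

$$\Big|\int|z|^2q\,d\mu\Big|^2\le\Delta_k(e)\int|z|^4|q|^2\,d\mu .$$

*Proof.* Apply the Berger–Foiaş–Lebow dilation theorem [13, Chapter 4] to the polynomial hull of $\Sigma$. It yields a normal operator $U$ on a Hilbert space containing $\mathbb C^n$, with spectrum in $\Sigma$, such that $f(A)=\Pi f(U)|_{\mathbb C^n}$ for all polynomials $f$. Here $\Pi$ is the orthogonal projection onto $\mathbb C^n$.

The polynomials $(1-p^j)/z$ tend to $1/z$ uniformly on $\Sigma$, and $\|p(A)\|<1$. Therefore $e=A^{-1}r=\Pi U^{-1}r$. Let $\mu$ be the spectral measure of $U$ for the vector $U^{-1}r$. Then $\mu(\Sigma)\ge\|e\|^2$, and

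$$\langle q(A)r,r\rangle=\int|z|^2q\,d\mu,\qquad \|A^*q(A)^*r\|^2\le\|U^*q(U)^*r\|^2=\int|z|^4|q|^2d\mu .$$

Now use (1). □

We shall construct a function $q$ with positive real part and split it into pieces, one of which provides a good cycle. The construction uses the exponential transform of Carey and Pincus [3], see also Gustafsson and Putinar [9]. The bound $\pi/2$ below is known in that theory. We write $d^2\zeta$ for area measure.

**Lemma 3.** *For a compact set $G\subset\mathbb C\setminus\{0\}$ let*

$$F_G(z)=\frac1\pi\int_G\frac{\zeta}{\zeta-z}\,\frac{d^2\zeta}{|\zeta|^2}.$$

*This function is holomorphic outside $G$, and for all $z\in\mathbb C$*

$$|\operatorname{Im}F_G(z)|\le\frac\pi2,\qquad \Big|F_G(z)-\frac1\pi\int_{G\cap\{|\zeta|>|z|\}}\frac{d^2\zeta}{|\zeta|^2}\Big|\le C .$$

*If $G\subset\{s\le|\zeta|\le2s\}$, then $|F_G(z)|\le C\min(1,s/|z|)$.*

*Proof.* Holomorphy and the case $z=0$ are clear. Otherwise substitute $\zeta=zw$ with $w=x+iy$. The imaginary part of $w/(w-1)$ is $-y/|w-1|^2$, which has opposite signs in the two half planes. Each half plane contributes at most

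$$\frac1\pi\int_0^\infty\!\!\int_{\mathbb R}\frac{y\,dx\,dy}{|w|^2|w-1|^2}=\int_0^\infty\frac{2\,dy}{1+4y^2}=\frac\pi2$$

in absolute value. The second bound holds because $|w|^{-2}\big(\frac w{w-1}-1_{|w|>1}\big)$ is integrable over $\mathbb C$. It implies the third bound for $|z|\le4s$. For $|z|>4s$ use $|\zeta/(\zeta-z)|\le4s/|z|$. □

The set $G$ will be read off from the GMRES polynomial. Put

$$L=\log\frac{8N}\delta,\qquad \beta=\frac1L<\frac12,\qquad g=\max\Big(0,\ \frac1d\log|p|+\frac1N\Big).$$

The function $g$ is subharmonic and locally Lipschitz. It vanishes on $\Sigma_\delta$, and $g(0)=1/N$. Let $h(s)$ be the root mean square of $g$ on the circle $|z|=s$. Then $h$ is continuous and nondecreasing. For $\lambda\in\Sigma$ the maximum principle gives $g(z)\le\log^+(|z-\lambda|/\delta)$. Hence

$$1/N\le h(s)\le L\qquad(0<s\le1).\tag{5}$$

Let $\theta(s)$ be the angular measure of the part of the circle $|z|=s$ on which $g<\beta h(s)$. It vanishes for small $s$. Define

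$$a(s)=\frac{1-\beta}\pi\int_0^s\theta(\xi)\frac{d\xi}\xi .$$

The gain of a cycle will be governed by $a$, and its length by $h$. The next two lemmas, proved in the appendices, make this connection.

**Lemma 4.** *For all $s>0$ we have $\exp a(s)\le CN\,h(s)$.*

**Lemma 5.** *Let $t>0$, and let $u$ be holomorphic with $|u|\le B$ on $\{g<t\}$. For every $k\ge1$ there is $\tilde u\in P_{k-1}$ with*

$$\max_\Sigma|u-\tilde u|\le CB\,\delta^{-1}t^{-1/2}\exp\big(-(k-1)t/3\big).$$

We can now prove the main result.

**Theorem 6.** *If (3) and (4) hold, then $T(A)\le CN\log^6(8N/\delta)$.*

*Proof.* Let $s_j=2^{-j}$, and choose $J$ with $s_J\le\delta<2s_J$, so that $J+1\le CL$. For $0\le j\le J$ put

$$G_j=\{\zeta:\ s_j\le|\zeta|\le1,\ g(\zeta)\ge\beta h(|\zeta|)\},\qquad q_j=\exp\big((1-\beta)F_{G_j}\big).$$

Since $G_0$ has no area, $q_0=1$. For $0<s\le1$ define

$$W(s)=\exp\Big(\frac{1-\beta}\pi\int_s^1(2\pi-\theta(\xi))\frac{d\xi}\xi\Big),\qquad M(s)=s^2W(s)=s^{2\beta}\exp\big(a(s)-a(1)\big).$$

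Thus $W\ge1$ is nonincreasing and $M\le1$ is nondecreasing. Lemma 3 gives, for $|z|\le1$,

$$c\le\frac{|q_j(z)|}{W(\max(|z|,s_j))}\le C,\qquad \operatorname{Re}q_j\ge\sin(\beta\pi/2)\,|q_j|\ge\beta|q_j| .\tag{6}$$

It also gives $|q_j|\le CW(s_J)\le C\delta^{-2}$ in the whole plane.

*Splitting.* Let $u_0=1$ and $u_j=q_j-q_{j-1}$ for $j\ge1$. The difference $F_{G_j}-F_{G_{j-1}}$ is the transform of a subset of $\{s_j\le|\zeta|\le2s_j\}$. By (6) and the last part of Lemma 3,

$$|u_j(z)|\le C\,W(\max(|z|,s_j))\,\min(1,s_j/|z|)\qquad(0<|z|\le1).$$

This also holds for $j=0$. Since $W(\max(|z|,s_j))^2\le W(|z|)W(s_j)$, we obtain

$$|z|^4|u_j(z)|^2\le C\,M(s_j)\,M(|z|).\tag{7}$$

*Choice of a piece.* Fix $e\ne0$, take $\mu$ from Lemma 2, and put

$$X=\int M(|z|)\,d\mu\ \ge\ M(s_J)\|e\|^2 .$$

On $\Sigma$ we have $|z|>s_J$, so (6) gives $\operatorname{Re}\int|z|^2q_J\,d\mu\ge cX/L$. As $q_J=u_0+\dots+u_J$, there is an index $j$ with

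$$\operatorname{Re}\int|z|^2u_j\,d\mu\ge c_0X/L^2,\tag{8}$$

where $c_0>0$ is absolute.

*Choice of the length.* Let $t=\beta h(s_j)$. By (5), $1/(NL)\le t\le1$. On $G_j$ we have $g\ge t$. Hence $u_j$ is holomorphic on $\{g<t\}$, and it is bounded there by $C\delta^{-2}$. Take $k=1+\lceil C_1L/t\rceil$. If the absolute constant $C_1$ is large enough, Lemma 5 provides $\tilde u\in P_{k-1}$ with

$$\max_\Sigma|u_j-\tilde u|\le C\delta^{-3}(NL)^{1/2}\exp(-C_1L/3)\le\min\Big(\frac{c_0}{2L^2},\,s_J\Big).$$

We have $|z|^4\le|z|^2\le M(|z|)$ on $\Sigma$, and $s_J^2\le M(s_j)$. So (7) and (8) yield

$$\operatorname{Re}\int|z|^2\tilde u\,d\mu\ge\frac{c_0X}{2L^2},\qquad\int|z|^4|\tilde u|^2d\mu\le CM(s_j)X .$$

By Lemma 2,

$$\Delta_k(e)\ge\frac{cX}{L^4M(s_j)}\ge\frac c{L^4}\,\frac{M(s_J)}{M(s_j)}\,\|e\|^2 .$$

Finally, $s_J^{-2\beta}\le(2/\delta)^{2/L}\le C$ and $h(s_j)=Lt\le CL^2/k$. Lemma 4 therefore gives

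$$\frac{M(s_j)}{M(s_J)}\le s_J^{-2\beta}\exp a(s_j)\le CNh(s_j)\le\frac{CNL^2}k .$$

Hence $\Delta_k(e)\ge ck\|e\|^2/(NL^6)$. □

For connected sets the neighborhood can be dropped.

**Corollary 7.** *Let $\Sigma$ be connected with diameter $D>0$. If (3) holds and (4) holds with $\Sigma$ in place of $\Sigma_\delta$, then $T(A)\le CN\log^6(8N/D)$.*

*Proof.* By Koebe's growth theorem and $\operatorname{cap}\Sigma\ge D/4$, the Green function of $\Sigma$ with pole at infinity is at most $2\sqrt{\delta/D}$ on $\Sigma_\delta$. For $\delta=D/(16N^2)$, the Bernstein–Walsh inequality then gives (4) with $2N$ in place of $N$. □

For example, let $A$ be normal, with no eigenvalues in a sector of fixed opening $\vartheta$ with vertex 0. Chen et al. [5, Theorem 1.3] show that, for $\kappa\ge600$, a polynomial of degree $O(\kappa^{\pi/\vartheta})$ with $p(0)=1$ is bounded by $1/2$ on

$$\{1/\kappa\le|z|\le1,\ |\arg z|\le\pi-\vartheta/2\}.$$

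They also show that this degree is optimal. Corollary 7 gives $T=O(\kappa^{\pi/\vartheta}\log^6\kappa)$, with the same exponent as full GMRES. For $\vartheta>\pi$ this is asymptotically below the worst–case order κ of CGNE, the error minimizing method recommended in [7].

The same splitting works, in a more elementary form, under an assumption on the numerical range alone.

**Theorem 8.** *If 0 is not an interior point of the numerical range of $A$, then $T(A)\le C\kappa\log^3(2\kappa)$.*

*Proof.* The numerical range is convex, so after scaling we may assume $\|A\|=1$ and $\operatorname{Re}\langle Av,v\rangle\ge0$ for all $v$. For $s>0$ we then have

$$\operatorname{Re}\langle(A+sI)v,v\rangle\ge s\|v\|^2,\qquad\|(A+sI)v\|\ge\|Av\|,$$

and likewise for $A^*$. Let $s_j=2^{-j}$ with $s_J\le1/\kappa<2s_J$. Put $R_j=(A+s_jI)^{-1}$ and $y_j=(\operatorname{Re}\langle R_jr,r\rangle)^{1/2}$. It follows that

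$$y_j^2\ge s_j\|R_jr\|^2,\qquad y_j^2\ge s_j\|R_j^*r\|^2,\qquad\|A^*R_j^*\|\le1 .$$

From $e=(I+s_JA^{-1})R_Jr$ we get $\|e\|\le2\|R_Jr\|$, and so $y_J^2\ge\|e\|^2/(8\kappa)$.

Set $R_{-1}=0$, $y_{-1}=0$ and $y=y_J/(J+1)$. Choose $j\in\{0,\dots,J\}$ with $y_j-y_{j-1}\ge y$, and let $V=R_j-R_{j-1}$. Then

$$\operatorname{Re}\langle Vr,r\rangle=y_j^2-y_{j-1}^2\ge y\,y_j,\qquad\|A^*V^*r\|\le s_j\|R_j^*r\|\le\sqrt{s_j}\,y_j .\tag{9}$$

The second estimate uses $V=s_jR_jR_{j-1}$ if $j\ge1$, and $\|A\|=s_0=1$ if $j=0$.

Next we approximate $V$ by a polynomial. For $0<s\le1$, truncate

$$(A+sI)^{-1}=\int_0^\infty\exp(-ts)\exp(-tA)\,dt$$

at $t=k/5$, and replace $\exp(-tA)$ by its Taylor polynomial of degree $k-1$. We have $\|\exp(-tA)\|\le1$. For $t\le k/5$ the Taylor remainder is at most $2^{-k}\exp(2t)\le\exp(-k/5)$. The total error is therefore at most $2s^{-1}\exp(-sk/5)$. Hence there are $k\le C\log(2\kappa)/s_j$ and $q\in P_{k-1}$ with

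$$\|V-q(A)\|\le\eta:=\frac1{16\kappa(J+1)^2}.$$

Since $\|r\|\le\|e\|$ and $y\le y_j$, we have $\eta\|r\|^2\le yy_j/2$ and $\eta\|r\|\le\sqrt{s_j}\,y_j$. Now (1) and (9) give

$$\Delta_k(e)\ge\frac{y^2}{16s_j}\ge\frac{ck\,\|e\|^2}{\kappa\log^3(2\kappa)} .\qquad\square$$

This class includes the symmetric indefinite matrices. For these, every method based on matrix–vector products needs order κ products in the worst case, see Dereziński, Epperly and Meyer [6] and [5, Table 1].

## 4 Convergence control of restarted GMERR

Because the gains are computable, the coin can be replaced by a monitor. The monitor of [7] restarts when progress becomes poor. The following one restarts as soon as the average gain per step is good enough.

**Gain rule.** Choose an integer $k_{max}$ and set $\tau=\infty$. In each cycle:

1. Restart after the first step $k\le k_{max}$ with $\Delta_k\ge k\tau$.
2. If there is no such step, set $\tau=\frac12\max_{k\le k_{max}}\Delta_k/k$ and restart after step $k_{max}$.

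**Theorem 9.** *Let $0<\varepsilon<1$ and $k_{max}\ge T$. Under the gain rule the current error always satisfies $\|e\|^2\le2k_{max}\tau$. The error norm is reduced by the factor $\varepsilon$ within*

$$3k_{max}\lceil\log_2(2k_{max}/\varepsilon^2)\rceil\quad\text{steps.}\tag{10}$$

*Proof.* Call a cycle that ends by item 2 a failure. The length in (2) is at most $T\le k_{max}$. So after each failure $\|e\|^2\le2T\tau$ holds with the new τ, and it remains true because the error never increases.

The cycles between two failures gain at least τ per step, so together they have at most $2T$ steps. The first cycle is a failure and gives $\tau\le\|e_0\|^2/2$, where $e_0$ is the initial error. Every later failure at least halves τ. Unless the system is solved earlier, the $i$–th failure is thus completed within $3ik_{max}$ steps, and then $\|e\|^2\le2T\,2^{-i}\|e_0\|^2$. □

If $T$ is unknown, apply the rule for $k_{max}=1,2,4,\dots$, each time for the number of steps in (10) and starting from the current iterate. The tolerance is then reached within $O(T\log(2T/\varepsilon))$ steps. Using $2k_{max}\tau$ as a guaranteed bound on the squared error does require an upper bound for $T$.

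Both rules occasionally build long Arnoldi bases. Our bounds concern the number of steps and imply no saving in storage.

## 5 Examples

Let $S$ be the cyclic shift of order $n$, so that $Sv_i=v_{i+1}$ for the unit vectors, with indices modulo $n$. Consider the damped periodic upwind matrix

$$A=I-\rho S,\qquad\rho=1-\sigma,\quad0<\sigma\le\tfrac14,\quad n\ge\sigma^{-2}.$$

It is real and normal with $\kappa\le2/\sigma$, and GMRES satisfies $\|r_k\|\le\rho^k\|r_0\|$. Theorem 6 applies to $A/2$ with $N=2/\sigma$ and $\delta=\sigma/4$. Theorem 8 gives $T\le C\sigma^{-1}\log^3(1/\sigma)$.

**Theorem 10.** *For this matrix and $x_0=0$ the following hold.*

*(a) If $b=v_0$, then any $m$ cycles with at most $n/2$ steps in total leave $\|e\|^2\ge(\rho^{2m}-\rho^n)\|e_0\|^2$.*

*(b) For every fixed restart length $k$ there is a real $b\ne0$ such that $\|e\|\ge\|e_0\|/2$ after $\lfloor1/(16\sigma^2)\rfloor$ steps.*

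*Proof.* (a) A product with $A^T$ extends the support of a vector by one index downwards, and a product with $A$ by one index upwards. After $m$ cycles with $\ell$ steps in total, the iterate is supported in $\{-\ell,\dots,m-1\}$. The solution has components $\rho^i/(1-\rho^n)$ for $0\le i<n$. Summing their squares over $m\le i<n-\ell$ gives the claim.

(b) Let $\ell=\lfloor1/(16\sigma^2)\rfloor$. We may assume $k\le\ell$, since all lengths $k\ge\ell$ produce the same first $\ell$ steps. Let $q$ attain

$$\gamma=\min_{q\in P_{k-1}}\max_\lambda\big|1-|\lambda|^2q(\lambda)\big|\le1,$$

where $\lambda$ runs over the eigenvalues $1-\rho w$ with $w^n=1$. Write $Q(w)=q(1-\rho w)=\sum_{i<k}c_iw^i$. At these roots of unity, $\gamma\le1$ implies

$$|(1-\rho w)Q(w)|^2\le2\operatorname{Re}Q(w).$$

Averaging and using Parseval's identity gives $|c_0|^2\le2\operatorname{Re}c_0$, so $|c_0|\le2$. For $1\le i<k$, the coefficient $c_i$ is the average of $2\bar w^i\operatorname{Re}Q(w)$, because $2k<n$. As $\operatorname{Re}Q\ge0$ at these points, $|c_i|\le4$. Thus $|q(\sigma)|=|Q(1)|\le4k$, and

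$$\gamma\ge1-4k\sigma^2 .$$

Next we use the minimax argument known from GMRES for normal matrices [8, 11]. Let $\mu_\lambda$ be the squared moduli of the eigenvector components of a unit error. One cycle leaves the squared error

$$\Phi(\mu)=\min_{f\in P_{k-1}}\sum_\lambda\mu_\lambda\big|1-|\lambda|^2f(\lambda)\big|^2 .$$

By the minimax theorem, the maximum of $\Phi$ over probability vectors is $\gamma^2$. Since $\Phi$ is concave and invariant under $\lambda\mapsto\bar\lambda$, some maximizer $\mu$ belongs to a real error $e_0$. For this $\mu$,

$$\gamma^2=\Phi(\mu)\le\sum_\lambda\mu_\lambda\big|1-|\lambda|^2q(\lambda)\big|^2\le\gamma^2 .$$

So $q$ describes the cycle, and each $\mu_\lambda$ is multiplied by exactly $\gamma^2$. The same then happens in every later cycle. After $\ell$ steps the relative error is at least $\gamma^{\lceil\ell/k\rceil}\ge1-8\ell\sigma^2\ge1/2$. □

Thus the best fixed length needs order $\sigma^{-2}$ steps to halve the error, while both of our rules need only $\sigma^{-1}$ times logarithms. By (a), no restart rule can do better than order $\sigma^{-1}$.

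For $m=1$, part (a) also shows that the estimate

$$\|e_k\|\le\|e_0\|\min_{p\in P_k,\ p(0)=1,\ p'(0)=0}\ \max_\lambda|p(\lambda)|$$

of [7], which is correct for Hermitian matrices, does not extend to normal ones. With $p(z)=(1+(k-1)z)(1-z)^{k-1}$ it would give $\|e_k\|\le2k\rho^{k-1}\|e_0\|$. This contradicts (a) for $k=\lfloor n/2\rfloor$ and large $n$.

Restarting on stagnation can be slow even in dimension three. Let $0<\sigma<1$, $\omega=\sqrt{1-\sigma^2}$, and

$$A=\begin{pmatrix}\sigma&0&0\\0&\sigma&\omega\\0&-\omega&\sigma\end{pmatrix},\qquad b=(1,1,0)^T,\qquad x_0=0 .$$

One step maps a residual $r=(r_1,r')$ with $|r_1|=\|r'\|$ to $\gamma(r_1,-r')$, where now $\gamma=(1-\sigma^2)/(1+\sigma^2)$. This vector is orthogonal to both $r$ and $A^Tr$, so the second correction vanishes. The monitor of [7] therefore restarts by the second step, whatever its positive threshold, and the situation repeats. Halving the error takes order $\kappa^2=\sigma^{-2}$ steps, although three uninterrupted steps solve the system.

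**Remark.** Some hypothesis on $A$ is necessary for bounds like ours. For $A=S\oplus\sigma S$ and $r=(v_0,v_0)$, the same computation shows that every cycle of length at most $n$ reduces the error by exactly the factor $\gamma$. Hence $T\ge\kappa^2/4$ if $n\ge\kappa^2$.

Moreover, Theorem 6 does not survive a constant larger than 1 in (3). For fixed $\omega>0$ and $0<\sigma\le1/2$, the matrix $\begin{pmatrix}1&0\\\omega&\sigma\end{pmatrix}$ satisfies (3) on $\Sigma=\{\sigma,1\}$ up to the factor $1+4\omega$. It satisfies (4) with $p=(1-z)(1-z/\sigma)$, $N=1$ and $\delta=\sigma/8$. But $r=(1,0)^T$ is an eigenvector of $A^T$, so $\Delta_k=1$ for all $k$, and $T\ge\|e\|^2>\omega^2/\sigma^2$.

We do not know the optimal powers of the logarithms in Theorems 6 and 8.

## Appendix 1: Proof of Lemma 4

We use Carleman's method [4] in the energy form of Alt, Caffarelli and Friedman [1]. Write $g$ in polar coordinates $(s,\phi)$. In this appendix $\|\cdot\|$ is the norm of $L^2(d\phi)$ on the circle of radius $s$, so $\|g\|^2=2\pi h(s)^2$.

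Let $E(s)=\int_{|z|<s}|\nabla g|^2d^2z$. Since $g$ is nonnegative and subharmonic, $\nabla^2(g^2)\ge2|\nabla g|^2$ in the sense of distributions. Green's formula gives, for almost every $s$,

$$E(s)\le\pi s\,(h^2)'(s)=\int_0^{2\pi}g\,s\,\partial_sg\,d\phi\le\|g\|\,\|s\,\partial_sg\| .\tag{11}$$

Dividing the first inequality by the radius and integrating from $s$ to $2s$ gives

$$E(s)\log2\le\pi h(2s)^2 .\tag{12}$$

Suppose $\theta(s)>0$, and consider $v=\max(0,g-\beta h(s))$ on the circle. By the triangle inequality, $\|v\|\ge(1-\beta)\|g\|>0$. The set $\{v>0\}$ consists of arcs of length at most $2\pi-\theta(s)$, and $v$ vanishes at their ends. Wirtinger's inequality on these arcs yields

$$\|\partial_\phi g\|\ge\|\partial_\phi v\|\ge\nu\|g\|,\qquad\nu=\frac{(1-\beta)\pi}{2\pi-\theta(s)} .$$

Clearly $\nu\ge1/4$. From $\theta(2\pi-\theta)\le\pi^2$ we also get $\nu\ge(1-\beta)\theta(s)/\pi=s\,a'(s)$ almost everywhere.

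Now $sE'(s)=\|s\,\partial_sg\|^2+\|\partial_\phi g\|^2$. By (11) this is at least $2\nu E(s)$. It is also at least $\nu^2\|g\|^2\ge\nu N^{-2}$, because $h\ge1/N$. Hence

$$E'\ge a'\max(2E,\,N^{-2})\quad\text{almost everywhere,}$$

the case $\theta(s)=0$ being trivial.

If $a(s)\ge1$, choose $s_1\le s$ with $a(s_1)=1$. Integration gives first $E(s_1)\ge N^{-2}$ and then $E(s)\ge N^{-2}\exp(2a(s)-2)$. With (12) we obtain $\exp a(s)\le CNh(2s)$. If $a(s)<1$, the same bound follows from $h\ge1/N$. Since $a(2s)\le a(s)+2\log2$, the lemma follows. □

## Appendix 2: Proof of Lemma 5

This is a Bernstein–Walsh estimate, which we need with constants independent of the geometry. We use the standard $\bar\partial$ argument and the following theorem of Hörmander [10, Theorem 4.4.2]. If $\psi$ is subharmonic in $\mathbb C$ and $\int|f|^2\exp(-\psi)\,d^2z<\infty$, then $\bar\partial v=f$ has a solution with

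$$\int\frac{|v|^2\exp(-\psi)}{(1+|z|^2)^2}\,d^2z\le\int|f|^2\exp(-\psi)\,d^2z .\tag{13}$$

Fix a smooth function $\chi_0$ that equals 1 on $[0,1/3]$ and 0 on $[2/3,\infty)$, and let $\chi=\chi_0(g/t)$. Since $p$ is not constant, $\chi$ is smooth with compact support in $\{g<t\}$. The map $p$ takes each value at most $d$ times. The substitution $w=p(z)$ therefore gives

$$\int_{0<g<t}|\nabla g|^2d^2z=\frac1{d^2}\int_{0<g<t}\Big|\frac{p'}p\Big|^2d^2z\le2\pi t .$$

Apply (13) with $f=u\,\bar\partial\chi$ and $\psi=2(k-1)g$. Since $g\ge t/3$ on the support of $f$, the right–hand side of (13) is at most

$$CB^2t^{-1}\exp\big(-2(k-1)t/3\big).$$

The function $\tilde u=\chi u-v$ is entire. As $g(z)\le\log(1+|z|)+O(1)$, it satisfies

$$\int|\tilde u|^2(1+|z|)^{-2k-2}d^2z<\infty .$$

By orthogonality of the monomials on circles, $\tilde u\in P_{k-1}$.

Let $\lambda\in\Sigma$. On the disc $|z-\lambda|<\delta$ we have $\psi=0$, $\chi=1$ and $|z|\le2$, and $v=u-\tilde u$ is holomorphic there. The mean value inequality and (13) give

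$$|u(\lambda)-\tilde u(\lambda)|^2\le\frac1{\pi\delta^2}\int_{|z-\lambda|<\delta}|v|^2d^2z\le CB^2\delta^{-2}t^{-1}\exp\big(-2(k-1)t/3\big).\qquad\square$$
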